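\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf Optimal control for a SIR model with limited quarantine:\\ a direct proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of maximizing the final fraction of susceptible individuals in a Susceptible-Infected-Recovered (SIR) model. During a finite time interval, and subject to an integral budget, the reproduction number may be lowered from its natural value to any level down to a fixed $\sigma_1<1$. There is no running cost. Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez showed that the optimal control is unique and consists of a single lock-down, and they located this lock-down in four cases. We give a short, self-contained proof of their theorem under the same hypotheses. After a change of variables, one tangent-line inequality compares a lock-down with every measurable control. The four cases then correspond to maximizing a linear function on a trapezoid. The proof uses neither an existence theorem for optimal controls nor Pontryagin's principle, and nothing is differentiated with respect to the switching times.
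\end{abstract}

\section{Introduction}

A quarantine reduces the transmission of a disease, but a population will accept it only for a limited time. In the SIR model of Kermack and McKendrick \cite{KM}, its effect on the final size of the epidemic depends strongly on when it is applied. An early quarantine does little more than postpone the outbreak, while a late one finds few infections left to prevent.

Suppose that the reproduction number can be chosen between a strict level $\sigma_1$ and its natural value $\sigma_0$ during a period $[0,T]$, and that the total effort may not exceed that of a strict lock-down of length $\tau<T$. If the aim is to leave as many people as possible uninfected, three questions arise:
\begin{enumerate}
\item Is one strict lock-down better than every milder or intermittent policy?
\item At what time should it start, and should it use the whole budget?
\item Is the best policy unique?
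\end{enumerate}

Several works answer these questions in the presence of a single time constraint. For a deadline $T$ and no budget, Ketcheson \cite{K} treated $\sigma_1=0$, and Bliman, Duprez, Privat and Vauchelet \cite{BDPV} treated partial lock-downs by means of the maximum principle. Bliman and Duprez \cite{BD} then allowed the intervention window to start at any time. For a budget and no deadline, Feng, Iyer and Li \cite{FIL} proved by perturbation that one interval is best among finite unions of intervals, and they found the integral condition that appears in item 2 of Theorem \ref{th:main} below. Britton and Leskel\"a \cite{BL} passed to piecewise continuous controls by approximation, relying on \cite{FIL,BD}. The papers \cite{BDPV,BD,FIL,BL} do not require $\sigma_1<1$.

The problem with both constraints was solved, for $\sigma_1<1$ and no running cost, by Balderrama et al.\ in the main theorem of \cite{B} (Theorem 2 of the July 2021 version, whose numbering we follow). Their result is also the starting point of the later work \cite{BPSV}, and theirs is the only proof of it that we know. It obtains an optimal control from a general existence theorem, applies the maximum principle, excludes abnormal multipliers and singular arcs, and counts the switches in the phase plane of the adjoint system. It then differentiates the objective with respect to the two switching times through the variational equations, and ends with two separate monotonicity arguments.

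In this article we prove the same theorem by direct verification. We take as coordinates the recoveries accumulated outside and under lock-down. The time needed to accumulate one more unit of the latter turns out to be a convex function of the former, provided the former is measured on the clock of the uncontrolled epidemic (Lemma \ref{le:tangent}). Integrating the corresponding tangent-line inequality shows that a lock-down satisfying a first-order condition is strictly better than every other admissible control (Theorem \ref{th:verification}). The intermediate value theorem supplies such a lock-down. Existence, the bang-bang structure, uniqueness of the control and uniqueness of the roots that determine its starting time all follow together.

Some ingredients are borrowed. Expressing the state through the number of recovered individuals goes back to \cite{KM}. The reduction of the objective in Lemma \ref{le:objective} is that of \cite{K,BDPV}, and both papers relate the problem to one of minimal time. Comparing planar trajectories by writing time as a line integral is a classical device, used for the SIR model in \cite{K,MR}; see \cite{EL} for another geometric treatment. Deducing sufficiency from a tangent inequality is in the spirit of Mangasarian \cite{M}, and we handle a weight with one change of sign as in the usual proof of Chebyshev's integral inequality. To our knowledge, the convexity in Lemma \ref{le:tangent} and the resulting reduction to a linear problem are new. No result from these references is assumed below.

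\bigskip
Section \ref{se:model} states the problem and introduces the coordinates. Section \ref{se:bang} contains the convexity lemma and the sufficient condition for optimality. In Section \ref{se:char} we deduce the theorem of \cite{B} and its corollary for $\sigma_1=0$. Section \ref{se:concl} comments on the scope of the argument.

\section{Description of the model}
\label{se:model}

Throughout the paper we fix
\[
\gamma>0,\qquad 0<\tau<T,\qquad 0\le\sigma_1<\sigma_0,\qquad \sigma_1<1,
\]
and initial data $x_0,y_0>0$ with $x_0+y_0\le1$. The susceptible and infected fractions satisfy
\begin{equation}\label{eq:SIR}
x'=-\gamma\sigma(t)xy,\qquad y'=\gamma\sigma(t)xy-\gamma y,\qquad (x(0),y(0))=(x_0,y_0).
\end{equation}
A control $\sigma:[0,\infty)\to[\sigma_1,\sigma_0]$ is \emph{admissible} if it is measurable, equals $\sigma_0$ after time $T$, and satisfies
\begin{equation}\label{eq:budget}
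\int_0^T\sigma(t)\,dt\ge\sigma_1\tau+\sigma_0(T-\tau).
\end{equation}
We identify controls that agree almost everywhere. For each admissible control, the solution of \eqref{eq:SIR} is defined for all $t\ge0$, is Lipschitz and has positive components, and both $x$ and $x+y$ are nonincreasing. An admissible control is \emph{optimal} if it maximizes $x_\infty=\lim_{t\to\infty}x(t)$. This is the setting of the main theorem of \cite{B}, where it is written $\sigma_2=\sigma_0$, $\kappa=0$.

Write $\sigma=(1-u)\sigma_0+u\sigma_1$ with $0\le u\le1$, so that \eqref{eq:budget} becomes $\int_0^Tu\,dt\le\tau$. We split the recoveries up to time $t$ into the two nondecreasing functions
\[
a(t)=\gamma\int_0^t(1-u)y\,dr,\qquad b(t)=\gamma\int_0^tuy\,dr,
\]
and we define
\[
X(a,b)=x_0e^{-\sigma_0a-\sigma_1b},\qquad Y(a,b)=x_0+y_0-a-b-X(a,b).
\]

\begin{lemma}\label{le:objective}
For every admissible control, $x=X(a,b)$ and $y=Y(a,b)$. Moreover, $x_\infty$ depends on the control only through $b(T)$, and it is strictly increasing in $b(T)$.
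\end{lemma}

\begin{proof}
The first claim follows by integrating $(\ln x)'=-\sigma_0a'-\sigma_1b'$ and $(x+y)'=-\gamma y=-a'-b'$. The monotone functions $x$ and $x+y$ converge as $t\to\infty$, so $y$ converges, and its limit is $0$ because $(x+y)'=-\gamma y$. Also $x_\infty\le1/\sigma_0$, since otherwise $y$ would increase after time $T$. Evaluating $xe^{-\sigma_0(x+y)}$ with the first claim and letting $t\to\infty$, we get
\[
x_\infty e^{-\sigma_0x_\infty}=x_0e^{-\sigma_0(x_0+y_0)}\,e^{(\sigma_0-\sigma_1)b(T)}.
\]
The function $\xi\mapsto\xi e^{-\sigma_0\xi}$ is strictly increasing on $[0,1/\sigma_0]$, which proves the second claim.
\end{proof}

\section{A sufficient condition for a bang-bang control to be optimal}
\label{se:bang}

Every path $(a(t),b(t))$ starts at the origin and stays in
\[
\Omega=\{(a,b):a\ge0,\ b\ge0,\ Y(a,b)>0\}.
\]
This set is convex because $Y$ is concave. For $a,b\ge0$ the partial derivatives of $Y$ are
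\[
Y_a=\sigma_0X-1,\qquad Y_b=\sigma_1X-1\le0.
\]
Hence, if $(a,b)\in\Omega$, then $Y(a,0)\ge Y(a,b)>0$ and the segment from $(0,0)$ to $(a,0)$ lies in $\Omega$. We can therefore define
\[
S(a)=\int_0^a\frac{d\alpha}{\gamma Y(\alpha,0)},\qquad
K(a,b)=Y(a,0)\,\frac{\sigma_0X(a,b)-1}{Y(a,b)^2}.
\]
Here $S(a)$ is the time that the uncontrolled epidemic takes to produce $a$ recoveries. Along any path we have $\frac{d}{dt}S(a)=(1-u)Y(a,b)/Y(a,0)\le 1-u$ almost everywhere. Thus
\begin{equation}\label{eq:clock}
0\le S(a(t))\le t-\int_0^tu\,dr,\qquad\text{and}\qquad S(a(t))=t\ \text{ if $u=0$ a.e.\ on $[0,t]$.}
\end{equation}

The next lemma says that, for fixed $b$, the quantity $1/(\gamma Y)$ is a strictly convex function of $S$, with slope $-K$.

\begin{lemma}\label{le:tangent}
If $(a,b)$ and $(A,b)$ belong to $\Omega$, then
\begin{equation}\label{eq:tangent}
\frac1{\gamma Y(a,b)}\ge\frac1{\gamma Y(A,b)}-K(A,b)\bigl(S(a)-S(A)\bigr),
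\end{equation}
with equality only for $a=A$.
\end{lemma}

\begin{proof}
The left side minus the right side vanishes at $a=A$, and its derivative with respect to $a$ is $S'(a)\bigl(K(A,b)-K(a,b)\bigr)$. It therefore suffices to show that $K_a<0$ on $\Omega$.

Put $\bar X=X(a,0)=e^{\sigma_1b}X$, $\bar Y=Y(a,0)$ and $p=1-1/(\sigma_0X)<1$. Then $Y_a=\sigma_0Xp$, $Y_{aa}=-\sigma_0^2X$ and $\bar Y_a=Y_a+\sigma_0(\bar X-X)$. Differentiating $K=\bar YY_a/Y^2$ gives
\[
\frac{Y^2K_a}{\sigma_0^2X}=p(\bar X-X)-\bar Y-\Bigl(\frac{2\bar Y}{Y}-1\Bigr)p^2X.
\]
We know that $\bar Y\ge Y>0$. Since $\sigma_1\bar X\le1$, we also have $\bar Y=Y+b+X-\bar X>\sigma_1b\bar X+X-\bar X$. These two bounds and the inequality $1+z\le e^z$ yield
\[
\frac{Y^2K_a}{\sigma_0^2X}<(1+p-\sigma_1b)\bar X-(1+p+p^2)X\le(e^p-1-p-p^2)X\le0.
\]
The last step holds because $e^p-1-p$ is at most $p^2/2$ for $p\le0$, and at most $(e-2)p^2$ for $0\le p\le1$.
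\end{proof}

As in \cite{B}, we parametrize the single lock-downs by the trapezoid
\[
R=\{(t,\eta):0\le\eta\le\tau,\ 0\le t\le T-\eta\}.
\]
For $(t,\eta)\in R$, let $\sigma_{t,\eta}$ be the admissible control equal to $\sigma_1$ on $[t,t+\eta)$ and to $\sigma_0$ elsewhere. Let $(x_{t,\eta},y_{t,\eta})$ be the corresponding solution of \eqref{eq:SIR}, and set
\begin{equation}\label{eq:theta}
\theta(t,\eta)=\gamma\,y_{t,\eta}(t)\int_t^{t+\eta}\frac{\sigma_0x_{t,\eta}(r)-1}{y_{t,\eta}(r)}\,dr.
\end{equation}

\begin{theorem}\label{th:verification}
Under the assumptions of Section \ref{se:model}, let $t^*\in[0,T)$, $\eta=\min\{\tau,T-t^*\}$ and $\theta=\theta(t^*,\eta)$. Suppose that
\begin{equation}\label{eq:linear}
\ell+\theta s\le\eta+\theta t^*\qquad\text{for all }(s,\ell)\in R.
\end{equation}
Then $\sigma_{t^*,\eta}$ is optimal, and it is the only optimal control.
\end{theorem}

\begin{proof}
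The path of $\sigma_{t^*,\eta}$ runs horizontally to a point $(A,0)$ with $S(A)=t^*$. During the lock-down it runs vertically to a point $(A,B)$ with $B>0$, and afterwards its height remains $B$. On the vertical segment $db=\gamma y\,dt$, so
\begin{equation}\label{eq:vertical}
\eta=\int_0^B\frac{d\beta}{\gamma Y(A,\beta)},\qquad\theta=\int_0^BK(A,\beta)\,d\beta.
\end{equation}
Now let $\sigma$ be any admissible control whose path $(a,b)$ satisfies $b(T)\ge B$. By Lemma \ref{le:objective}, it is enough to prove that $\sigma=\sigma_{t^*,\eta}$. Let $t_B\le T$ be the first time at which $b=B$, and let $\ell=\int_0^{t_B}u\,dt\le\tau$.

The weight $K(A,b(t))$ has the sign of $\sigma_0X(A,b(t))-1$, which is nonincreasing in $t$. So there is $c\in[0,t_B]$ such that the weight is nonnegative on $[0,c)$ and nonpositive on $(c,t_B]$. Put $s=S(a(c))$. Since $S(a(t))$ is nondecreasing,
\begin{equation}\label{eq:pivot}
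K(A,b(t))\,S(a(t))\le K(A,b(t))\,s\qquad\text{for }0\le t\le t_B.
\end{equation}
Using $b'=\gamma uY(a,b)\ge0$, and then \eqref{eq:tangent}, \eqref{eq:pivot} and \eqref{eq:vertical} in turn, we obtain
\begin{equation}\label{eq:chain}
\begin{split}
\ell=\int_0^{t_B}\frac{b'\,dt}{\gamma Y(a,b)}
&\ge\int_0^{t_B}\Bigl[\frac1{\gamma Y(A,b)}-K(A,b)\bigl(S(a)-t^*\bigr)\Bigr]b'\,dt\\
&\ge\int_0^{t_B}\Bigl[\frac1{\gamma Y(A,b)}-K(A,b)(s-t^*)\Bigr]b'\,dt
=\eta-\theta(s-t^*).
\end{split}
\end{equation}
On the other hand, \eqref{eq:clock} gives $0\le s\le S(a(t_B))\le T-\ell$, so $(s,\ell)\in R$. By \eqref{eq:linear}, equality holds throughout \eqref{eq:chain}. The equality case of Lemma \ref{le:tangent} then shows that $a(t)=A$ for almost every $t\in[0,t_B]$ with $u(t)>0$.

The set $\{t\in[0,t_B]:a(t)=A\}$ is nonempty because $B>0$, and it is an interval $[t_1,t_2]$ because $a$ is continuous and monotone. On this interval $a'=0$, so $u=1$ almost everywhere. On the rest of $[0,t_B]$ we have just seen that $u=0$ almost everywhere. Hence $t_1=S(A)=t^*$ by \eqref{eq:clock}. Furthermore $b(t_2)=B$, so $t_2=t_B$, and $t_2-t_1=\eta$ by \eqref{eq:vertical}. Finally, either $\eta=\tau$ and the budget is spent, or $t_B=T$. In both cases $u=0$ almost everywhere after $t_B$, and therefore $\sigma=\sigma_{t^*,\eta}$.
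\end{proof}

\section{Characterization of the optimal control}
\label{se:char}

For $t\in[0,T]$ let $\eta(t)=\min\{\tau,T-t\}$, and abbreviate $(x_{t,\eta(t)},y_{t,\eta(t)})$ to $(x^t,y^t)$. The function used in \cite{B} to locate the lock-down is
\begin{equation}\label{eq:w}
w(t)=\frac{y^t(t+\eta(t))}{y^t(T)}\int_t^{t+\eta(t)}\frac{\sigma_0x^t(r)-1}{y^t(r)}\,dr.
\end{equation}
The factor in front of the integral is positive, and it equals $1$ for $t\ge T-\tau$.

\subsection{Case $0\le\sigma_1<1$}

\begin{theorem}[{Balderrama et al.\ \cite[Theorem 2]{B}}]\label{th:main}
Let $0\le\sigma_1<\sigma_0$ and $\sigma_1<1$. The problem of Section \ref{se:model} has exactly one optimal control. It equals $\sigma_1$ on $[t^*,t^*+\eta)$ and $\sigma_0$ elsewhere, with $t^*$ and $\eta$ as follows.
\begin{enumerate}
\item If $w(0)\le0$, then $t^*=0$ and $\eta=\tau$.
\item If $w(0)>0$ and $w(T-\tau)\le0$, then $w$ has exactly one zero $\overline t$ in $[0,T-\tau]$, and $t^*=\overline t$, $\eta=\tau$.
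\item If $0<w(T-\tau)\le\dfrac1{\gamma y^{T-\tau}(T-\tau)}$, then $t^*=T-\tau$ and $\eta=\tau$.
\item If $w(T-\tau)>\dfrac1{\gamma y^{T-\tau}(T-\tau)}$, then the equation $w(t)=\dfrac1{\gamma y^t(t)}$ has exactly one solution $\tilde t$ in $[T-\tau,T]$, and $t^*=\tilde t$, $\eta=T-\tilde t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Theta(t)=\theta(t,\eta(t))$ is continuous on $[0,T]$, by continuous dependence of the solutions of \eqref{eq:SIR}, and $\Theta(T)=0$. It has the same sign as $w$, and on $[T-\tau,T]$ it equals $\gamma y^t(t)w(t)$. In the four cases, respectively, we can therefore choose
\begin{enumerate}
\item $t^*=0$, with $\Theta(t^*)\le0$;
\item $t^*\in[0,T-\tau]$, with $\Theta(t^*)=0$;
\item $t^*=T-\tau$, with $0<\Theta(t^*)\le1$;
\item $t^*\in[T-\tau,T)$, with $\Theta(t^*)=1$.
\end{enumerate}
In cases 2 and 4 this uses the intermediate value theorem. Let $\theta=\Theta(t^*)$, $\eta=\eta(t^*)$ and $(s,\ell)\in R$. In cases 1 and 2 we have $\ell+\theta s\le\tau=\eta+\theta t^*$. In cases 3 and 4 we have
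\[
\ell+\theta s=(1-\theta)\ell+\theta(\ell+s)\le(1-\theta)\tau+\theta T=\eta+\theta t^*.
\]
Thus \eqref{eq:linear} holds, and by Theorem \ref{th:verification} the control $\sigma_{t^*,\eta}$ is the unique optimal one. The four cases cover all possibilities.

In cases 2 and 4 the argument applies to every root in the stated interval; in case 4, $T$ is not a root because $\Theta(T)=0$. Two distinct roots would give two distinct optimal controls, so the root is unique.
\end{proof}

\subsection{Case $\sigma_1=0$}

For a total lock-down the conditions become explicit, and we recover \cite[Corollary 1]{B}. Let $\hat x(t)$ be the susceptible fraction of the uncontrolled epidemic, for which $\sigma\equiv\sigma_0$.

\begin{corollary}
Let $\sigma_1=0$. The unique optimal control for the problem of Section \ref{se:model} is $\sigma_{t^*,\eta(t^*)}$, with $t^*$ as follows.
\begin{enumerate}
\item If $\sigma_0x_0\le1$, then $t^*=0$.
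\item If $\sigma_0\hat x(T-\tau)\le1<\sigma_0x_0$, then $t^*$ is the only solution of $\sigma_0\hat x(t)=1$ in $[0,T-\tau]$.
\item If $1<\sigma_0\hat x(T-\tau)\le(1-e^{-\gamma\tau})^{-1}$, then $t^*=T-\tau$.
\item If $\sigma_0\hat x(T-\tau)>(1-e^{-\gamma\tau})^{-1}$, then $t^*$ is the only solution of $\sigma_0\hat x(t)\bigl(1-e^{-\gamma(T-t)}\bigr)=1$ in $[T-\tau,T]$.
\end{enumerate}
\end{corollary}

\begin{proof}
During the lock-down $x$ is constant and $y'=-\gamma y$, so \eqref{eq:theta} gives
\[
\Theta(t)=(\sigma_0\hat x(t)-1)\bigl(e^{\gamma\eta(t)}-1\bigr).
\]
For $t<T$, therefore, $\Theta(t)$ has the sign of $\sigma_0\hat x(t)-1$, and $\Theta(t)-1$ has the sign of $\sigma_0\hat x(t)(1-e^{-\gamma\eta(t)})-1$. The four cases are thus those of Theorem \ref{th:main}.
\end{proof}

\section{Conclusions}
\label{se:concl}

We have derived the main theorem of \cite{B}, for all measurable controls and with all its uniqueness assertions, from the tangent-line inequality \eqref{eq:tangent}. The proof also explains why there are four regimes. The optimal pair $(t^*,\eta)$ maximizes the linear function $\ell+\theta s$ on the trapezoid $R$, and the regimes correspond to the vertex $(0,\tau)$, the top side, the vertex $(T-\tau,\tau)$ and the slanted side.

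The hypothesis $\sigma_1<1$ was used only through $\sigma_1x_0\le1$, that is, through the requirement that the infected fraction cannot grow under strict quarantine. We have not treated a positive running cost, or an upper level $\sigma_2<\sigma_0$ for the control during the intervention. That variant is stated in \cite[Theorem 3]{B} and supported there by simulations. Its objective is no longer a function of $b(T)$ alone, and we make no claim about it.

\end{document}
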